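\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bar{\ell}}
\newcommand{\bH}{\bar{H}}
\allowdisplaybreaks

\begin{document}
\title{Exact Thresholds and MAP Bounds\\ for Group Testing with Correlated Prior Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many pooled tests non-adaptive Group Testing (GT) needs under correlated prior statistics. Portnoy, Solomon and Cohen gave a sufficiency bound for Maximum A Posteriori (MAP) decoding with a bounded number $K$ of defective items. We replace it with three results, each with a matching converse. For bursty Markov priors of any finite order, with $N^{\theta+o(1)}$ defectives among $N$ items, we find the exact asymptotic number of tests over all designs, for every $0\le\theta<1$. It equals the entropy if and only if $\theta=0$, and it is below the threshold for independent items if and only if $\theta<\ln2/(1+\ln2)$. For an arbitrary prior, we characterize the MAP error probability of Bernoulli designs whenever the number of tests is much larger than $K\ln(2K)$. Finally, for every large fixed $K$, we find the exact worst-case number of tests per nat of prior uncertainty. It grows as $eK/(2\ln K)$.
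\end{abstract}

\section{Introduction}

Group Testing (GT) goes back to Dorfman \cite{dorfman}. A few items in a large population are defective, and a pooled test reports whether a chosen subset contains one of them. In non-adaptive GT, all pools are fixed before any outcome is seen. For independent items, a long line of work \cite{atia,sc,jas,cghl1,survey} ended with the result of Coja-Oghlan et al.\ \cite{cghl2}: with $K\sim N^\theta$ defectives among $N$ items, the optimal number of tests is asymptotically
\begin{equation}\label{eq:iid}
\max\left\{\frac{1-\theta}{\ln2},\ \frac{\theta}{\ln^22}\right\}K\ln N .
\end{equation}

Much less is known when the items are correlated. The entropy gives a general lower bound \cite{li}, and savings have been shown for communities \cite{community} and for local clusters on graphs \cite{lcz}. If the defective set belongs to a known family $E$ of $K$-sets, then $O(K\log|E|)$ tests suffice with zero error \cite{gls}. For a prior of entropy $H$, Nikpey et al.\ \cite{nikpey} use $O(KH+K\log N)$ preplanned tests with an adaptive stopping time. Lau et al.\ \cite{lau} give bounds for approximate recovery when the prior is uniform on $E$.

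Two works are closest to ours. Portnoy, Solomon and Cohen \cite{psc} study priors represented by a trellis. They also state a sufficiency bound for Maximum A Posteriori (MAP) decoding under an arbitrary prior \cite[Theorem~5]{psc}: for $K=O(1)$ and a Bernoulli design, the error probability vanishes if
\begin{equation}\label{eq:psc}
T\ge(1+\varepsilon)\max_{1\le i\le K}\frac Ki\,H(P_{S_2|S_1}).
\end{equation}
Here $(S_1,S_2)$ splits the defective set into $K-i$ and $i$ items, and the entropy is in bits. Ravi and Shomorony \cite{rs1} treat the two-state Gilbert-Elliott chain with $\Theta(\log N)$ defectives. Their block design comes within a factor $1/\ln2$ of the entropy, and they raise joint decoding, polynomial sparsity and higher-order chains as open directions. The later version \cite{rs2} extends their efficient scheme to polynomial sparsity. To our knowledge, the optimal number of tests was not known for these chains.

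In this work, we prove the following.
\begin{itemize}
\item For trellis priors of any order and every sparsity exponent $\theta\in[0,1)$, Theorem~\ref{thm:trellis} gives the exact threshold over \emph{all} non-adaptive designs. This is the analogue of \eqref{eq:iid} for correlated items. It removes the factor $1/\ln2$ of \cite{rs1} at $\theta=0$, and shows that the entropy is unattainable for every $\theta>0$.
\item For an arbitrary prior, Theorem~\ref{thm:map} gives matching non-asymptotic bounds on the MAP error of Bernoulli designs. It allows $K$ to grow and replaces the coefficient $K/i$ in \eqref{eq:psc} by the exact one, which is smaller by a factor of order $\ln(eK/i)$. It also supplies a concentration hypothesis without which \eqref{eq:psc} is false (Section~\ref{sec:GE}).
\item For arbitrary priors and every large fixed $K$, Theorem~\ref{thm:minimax} gives the best possible sufficiency bound in terms of $K$ and the prior uncertainty. For vanishing error, it saves a factor $\log K$ over the bounds of \cite{gls,nikpey} and identifies the constant.
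\end{itemize}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} presents the algorithm and the threshold for trellis priors, and Section~\ref{sec:map} treats arbitrary priors. Section~\ref{sec:num} evaluates the bounds on an example, and Section~\ref{sec:concl} concludes. The appendices prove Theorem~\ref{thm:trellis}.

\section{Problem Formulation}\label{sec:model}

Let $\mathbf U\in\{0,1\}^N$ be the random population vector and $\cK=\{i:U_i=1\}$ the defective set, with known prior $P$. A design consists of $T$ pools $X_1,\dots,X_T\subseteq[N]$, chosen independently of $\cK$. The outcome $Y_t$ is $1$ if $X_t\cap\cK\ne\emptyset$, and $0$ otherwise. A decoder sees the design and the outcomes and returns $\hat\cK$. Its error probability is $P_e=\Pr(\hat\cK\ne\cK)$, which the MAP decoder minimizes. Entropies are in nats unless stated otherwise, $h$ is the binary entropy function, and ``w.h.p.'' means with probability tending to one.

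\emph{Trellis priors.} Fix $\tau\ge1$, and let $\mathbf U$ be a homogeneous Markov chain of order $\tau$ with $U_i=0$ for $i\le0$. After $\tau$ consecutive zeros, the next item is defective with probability $q=q(N)$. After any other history $u\in\{0,1\}^\tau$, it is defective with a fixed probability $\Phi[1\mid u]\in(0,1)$. We assume
\[
R\triangleq qN\to\infty,\qquad \frac{\ln R}{\ln N}\to\theta\in[0,1).
\]
A stationary start changes the law by $O(q)$ in total variation, so it does not affect our results.

A \emph{cluster} is a maximal set of defectives whose successive elements differ by at most $\tau$. Its \emph{shape} is its translate that starts at $0$. Let $\cC$ be the set of shapes, and let $r(C)$ be the probability that an excursion from the all-zero state produces the shape $C$. The law $r$ does not depend on $N$, it is positive on $\cC$, and the diameter of $C$ has an exponential tail. With $\bl=\sum_Cr(C)|C|>1$, we have
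\[
\mu\triangleq\E|\cK|\sim\bl R,\qquad H(\mathbf U)\sim(1-\theta)R\ln N .
\]
The case $\tau=1$ is the Gilbert-Elliott model. Its shapes are intervals, and length $\ell$ has probability $r_\ell=s(1-s)^{\ell-1}$, where $s=1-\Phi[1\mid1]$.

\emph{Two functions.} For $0\le x\le\nu$, put
\[
F(\nu,x)=e^{-(\nu-x)}h(e^{-x}),\qquad \psi(x)=-\ln(1-e^{-x}).
\]
Differentiation gives $\partial_xF=e^{x-\nu}\psi(x)=e^{-\nu}\sum_{j\ge1}e^{-(j-1)x}/j$. Hence $F(\nu,\cdot)$ is increasing and strictly concave, vanishes at $0$, and has infinite slope there. Also $F(\nu,\nu)\le\ln2$ and $\nu\psi(\nu)\le\ln^22$, with equality at $\nu=\ln2$.

We often use the bound
\begin{equation}\label{eq:binom}
0\le (n+m)\,h\Big(\frac m{n+m}\Big)-\ln\binom{n+m}m\le\ln(n+m+1),
\end{equation}
and the following observation.

\begin{lemma}\label{lem:exch}
Suppose the law of a random binary vector is invariant under permutations of its coordinates. The probability that it is $0$ on $n$ given coordinates and $1$ on $m$ other given coordinates is at most $1/\binom{n+m}m$.
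\end{lemma}
\begin{proof}
The $\binom{n+m}m$ rearrangements of this event are disjoint and equally likely.
\end{proof}

\section{Main Results}\label{sec:main}

This section concerns trellis priors. A design has two tasks: to locate the clusters, and to resolve the items inside them. Pooling long runs of items is efficient for the first task, while the second needs isolated items. Our design lets the same test serve both.

\subsection{Pool-Testing Algorithm}\label{sec:alg}

\subsubsection{Testing Matrix and Pooling}
A \emph{pattern} is a finite set $Q\subset\mathbb Z$ with minimum $0$. A \emph{pool type} is a nonzero pair $(a,w)$, where $a\ge0$ and $w$ is a finitely supported nonnegative function on patterns. For $C\in\cC$ and $\cA\subseteq\cC$, define
\[
\lambda(C)=a+\sum_Qw(Q)\,|Q-C|,\qquad \nu(\cA)=\sum_{C\in\cA}r(C)\lambda(C),\qquad \nu=\nu(\cC),\qquad b=w(\{0\}).
\]
The size $|Q-C|$ of the difference set is the number of translates of $Q$ that meet $C$, and also the number of translates of $C$ that meet $Q$. A \emph{mixture} is a finite list of types $(a_k,w_k)$, $k\in[J]$, with weights $c_k>0$. Its \emph{cost} is $\sum_kc_k$.

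Let $L=\lfloor(\ln N)^{1/3}\rfloor$ and $W=L^2$. Divide $[N]$ into consecutive \emph{blocks} of length $W$, the last one possibly shorter. Given a mixture, create $J$ classes of tests, with $T_k=\lceil c_kR\ln N\rceil$ tests in class $k$. There are two kinds of \emph{units}:
\begin{itemize}
\item every block, which makes $\lceil c_ka_k\ln N\rceil$ draws in class $k$;
\item every translate of a pattern $Q$ that lies inside one block, which makes $\lceil c_kw_k(Q)\ln N\rceil$ draws in class $k$.
\end{itemize}
Each draw independently selects a uniform test of its class and adds all items of the unit to that test.

\subsubsection{Recovery Process}
In the first stage, discard every item that appears in a negative test. In the second stage, find a smallest family of blocks whose surviving items meet all positive tests. Output the surviving items of these blocks.

\subsection{Analytical Results}

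Call a mixture \emph{feasible} if
\begin{align}
\sum_kc_kF\big(\nu_k,\nu_k(\cA)\big)&\ge(1-\theta)\,r(\cA)\qquad\text{for all }\cA\subseteq\cC,\label{eq:G}\\
\sum_kc_kb_k\psi(\nu_k)&\ge\theta .\label{eq:L}
\end{align}
Let $c^*$ be the infimum of the costs of feasible mixtures. It is the value of a linear program that depends only on $\theta$ and $\Phi$. Condition \eqref{eq:G} says that the clusters with shapes in $\cA$ can be located once the others are known. Condition \eqref{eq:L} says that no single item in or near a cluster is hidden by the other clusters.

\begin{theorem}\label{thm:trellis}
Consider a trellis prior of any order $\tau\ge1$ with any $\theta\in[0,1)$, and fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For a suitable mixture, the algorithm of Section~\ref{sec:alg} uses at most $(c^*+\varepsilon)R\ln N$ tests and has $P_e\to0$.
\item[(b)] Every non-adaptive design with at most $(c^*-\varepsilon)R\ln N$ tests has $\liminf P_e>0$, for every decoder.
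\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:ach} and~\ref{app:conv}. They use Lemmas~\ref{lem:slack} and~\ref{lem:GE} below.
\end{proof}

\begin{corollary}\label{cor:closed}
Let $\theta_1=\ln^22\big/\big(\ln^22+\bl\,F(\ln2,(\ln2)/\bl)\big)$. Then $\theta_1<\ln2/(1+\ln2)$, and
\begin{equation}\label{eq:closed}
\max\left\{\frac{\sum_Cr(C)\max\{1-\theta,\theta|C|\}}{\ln2},\ \frac{\bl\theta}{\ln^22}\right\}\le c^*\le\frac{\bl\theta}{\ln^22}+\frac{(1-\theta/\theta_1)^+}{\ln2}.
\end{equation}
In particular, the threshold $T^*=c^*R\ln N$ has the following properties.
\begin{enumerate}
\item[(i)] If $\theta=0$, then $T^*\sim H(\mathbf U)/\ln2$.
\item[(ii)] If $\theta>0$, then $T^*$ exceeds $H(\mathbf U)/\ln2$ by a constant factor larger than one.
\item[(iii)] If $\theta\ge\theta_1$, then $T^*\sim\mu\ln\mu/\ln^22$.
\item[(iv)] $T^*$ is asymptotically smaller than \eqref{eq:iid} with $K=\mu$ if and only if $\theta<\ln2/(1+\ln2)$.
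\end{enumerate}
\end{corollary}

\begin{proof}
Strict concavity gives $\bl F(\ln2,(\ln2)/\bl)>\ln2$, which is the bound on $\theta_1$.

Take a feasible mixture of cost $c$. Since $b_k\bl\le\nu_k$, condition \eqref{eq:L} gives $\bl\theta\le c\ln^22$. The tangent to $F(\nu,\cdot)$ at $\nu$ gives $F(\nu,\nu-y)\le\ln2-y\psi(\nu)$. Apply this with $y=\nu_k(\cC\setminus\cA)\ge b_k\sum_{C\notin\cA}r(C)|C|$. Then \eqref{eq:G} and \eqref{eq:L} yield
\[
(1-\theta)r(\cA)\le c\ln2-\theta\sum_{C\notin\cA}r(C)|C| .
\]
The choice $\cA=\{C:\theta|C|\le1-\theta\}$ completes the lower bound.

For the upper bound, we use two types with $\nu=\ln2$, omitting a type if its weight is zero. The first uses only the pattern $\{0\}$, with $a=0$, $b=(\ln2)/\bl$ and weight $\bl\theta/\ln^22$. It satisfies \eqref{eq:L}. By concavity, it contributes at least $(\theta/\theta_1-\theta)r(\cA)$ to \eqref{eq:G}. The second has $a=\ln2$, $w=0$ and weight $(1-\theta/\theta_1)^+/\ln2$. It contributes at least $(1-\theta/\theta_1)^+r(\cA)$. So the mixture is feasible.

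Parts (i)--(iv) follow from \eqref{eq:closed}. Part (ii) uses that $|C|$ is unbounded, and part (iv) uses $\bl>1$ and the bound on $\theta_1$.
\end{proof}

The next lemma shows that the program is stable under small errors.

\begin{lemma}\label{lem:slack}
For each $\varepsilon>0$ there is $\kappa>0$ with the following property. If a mixture satisfies \eqref{eq:G} and \eqref{eq:L} up to an additive error $\kappa$, then after adding one type of weight $\varepsilon$ it satisfies them with right-hand sides $(1-\theta+\kappa)r(\cA)$ and $\theta+\kappa$.
\end{lemma}
\begin{proof}
Add the type that uses only the pattern $\{0\}$, with $a=0$ and $b=1/\bl$. It has $\nu=1$ and $\nu(\cA)\ge r(\cA)/\bl$. Since $F(1,\cdot)$ has infinite slope at $0$, we can choose $\kappa\in(0,1]$ such that $\varepsilon F(1,\rho/\bl)\ge2\rho$ for $\rho\le\kappa$, and $\varepsilon\psi(1)/\bl\ge2\kappa$. If $r(\cA)\le\kappa$, the new type alone meets the requirement for $\cA$. Otherwise it adds at least $2\kappa$ to the left side of \eqref{eq:G}. It also adds at least $2\kappa$ to the left side of \eqref{eq:L}.
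\end{proof}

For the Gilbert-Elliott model, blocks and single items are enough. Call a type \emph{simple} if it uses no pattern other than $\{0\}$. Identify shapes with their lengths, and put $\rho_m=\sum_{\ell\le m}r_\ell$ and $\eta_m=\sum_{\ell\le m}\ell r_\ell$.

\begin{lemma}\label{lem:GE}
Let $\tau=1$. Suppose a mixture satisfies \eqref{eq:G} for the sets $\cA=[m]$, $m\ge1$, up to an additive error $\kappa\ge0$. Replace each type by the simple type with the same $\nu$ and with $b=\sum_Qw(Q)$. The new mixture satisfies \eqref{eq:G} for all $\cA$, up to the same error.
\end{lemma}
\begin{proof}
The quantity $|Q-\{0,\dots,\ell-1\}|-\ell$ is nonnegative and nondecreasing in $\ell$. The same is therefore true of $\lambda(\ell)-b\ell$, with the new $b$. Its mean under $r$ is the new $a$, and its conditional mean on $[m]$ is at most $a$. Thus the replacement does not decrease $\nu([m])$, and the constraints for the sets $[m]$ persist.

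Now let $r(\cA)=u\rho_{m-1}+(1-u)\rho_m$ with $u\in[0,1]$. Moving mass to the smallest lengths shows that $\sum_{\ell\in\cA}\ell r_\ell\ge u\eta_{m-1}+(1-u)\eta_m$. For a simple type, this gives $\nu(\cA)\ge u\,\nu([m-1])+(1-u)\,\nu([m])$. Monotonicity and concavity of $F$ give the constraint for $\cA$. The case $r(\cA)=1$ follows by continuity.
\end{proof}

Hence, for $\tau=1$, the constant $c^*$ is the infimum of $\sum_kc_k$ subject to
\[
\sum_kc_kF\big(a_k+b_k/s,\ a_k\rho_m+b_k\eta_m\big)\ge(1-\theta)\rho_m\quad(m\ge1),\qquad
\sum_kc_kb_k\,\psi(a_k+b_k/s)\ge\theta .
\]

\subsection{Discussion}

For independent items, \eqref{eq:iid} equals the entropy for all $\theta\le\ln2/(1+\ln2)$. Corollary~\ref{cor:closed} shows that this range shrinks to the point $\theta=0$ for trellis priors. The first term of \eqref{eq:closed} gives the reason. A cluster costs at least $\log_2(N/R)$ tests to locate, but also at least $|C|\log_2R$ tests to resolve, and the second cost dominates for large clusters.

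Several ingredients come from earlier work. Pooling contiguous blocks is the idea of \cite{rs1}. A fixed number of draws per unit follows the near-constant column design of \cite{jas}. The decoder is a block version of the smallest satisfying set rule \cite{abj}, preceded by the same elimination of non-defectives as in \cite{psc}. The separate treatment of near and distant competitors follows \cite{cghl1}. The converse combines a conditional Fano argument, as in \cite{atia}, with the positive-correlation bound for hidden items from \cite{mtt,aldridge,cghl2}.

The main new step in the converse is to assign a pool type to each test of an arbitrary design, so that both arguments constrain the same mixture. We also obtain concentration of the number of hidden items from the Efron--Stein inequality, in place of the dilution argument of \cite{cghl2}.

\section{MAP Analytical Bounds for Arbitrary Correlated Priors}\label{sec:map}

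We now turn to the setting of \eqref{eq:psc}, in which $P$ is any prior on the $K$-subsets of $[N]$. We use the information-spectrum viewpoint \cite{han}, which was applied to uniform priors in \cite{sc,lau}.

\subsection{Definitions and notations}

In a \emph{weighted Bernoulli design}, item $v$ joins each test independently with probability $1-e^{-\sigma_v}$, where $1/4\le K\sigma_v\le2$. This includes the design of \cite{psc}. Write $\sigma(S)=\sum_{v\in S}\sigma_v$. For a set $S$ with $P(S)>0$ and a partition $S=S_1\cup S_2$ with $S_2\ne\emptyset$, define
\[
\imath(S_2|S_1)=\ln\frac{\Pr(\cK\supseteq S_1)}{P(S)},\qquad
I(S_2|S_1)=F\big(\sigma(S),\sigma(S_2)\big),\qquad
\Theta(S)=\max_{(S_1,S_2)}\frac{\imath(S_2|S_1)}{I(S_2|S_1)} .
\]
Concavity gives $I(S_2|S_1)\ge\alpha_0|S_2|/K$, with $\alpha_0=h(e^{-2})/8$.

\subsection{Probability of Error}

\begin{theorem}\label{thm:map}
For every $\varepsilon\in(0,1)$ there are $\alpha_1,\alpha_2>0$ such that, for all $N,K,T$, every prior and every weighted Bernoulli design, the MAP decoder satisfies
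\[
\Pr\big(\Theta(\cK)>(1+\varepsilon)T\big)-\alpha_1Ke^{-\alpha_2T/K}\ \le\ P_e\ \le\ \Pr\big(\Theta(\cK)>(1-\varepsilon)T\big)+\alpha_1Ke^{-\alpha_2T/K}.
\]
\end{theorem}

\begin{proof}
We may assume $T\ge\alpha_3K\ln(2K)$ for a large constant $\alpha_3=\alpha_3(\varepsilon)$, since otherwise the claim is trivial for $\alpha_1\ge2$ and $\alpha_2\le1/\alpha_3$. Then $\ln(T+1)\le\varepsilon\alpha_0T/(4K)$. Moreover, each sum of the form $\sum_{i\ge1}\binom Kie^{-\alpha Ti/K}$ that occurs below is at most $2Ke^{-\alpha T/K}$.

Fix $S$ and a partition with $|S_2|=i$, and write $I=I(S_2|S_1)$. Let $n$ count the tests that miss $S$, and let $m$ count those that meet $S_2$ and miss $S_1$. Both are binomial, with means $\Omega(Ti/K)$. The function $g(n,m)=(n+m)h(m/(n+m))$ is increasing in each argument and homogeneous of degree one, and $g(\E n,\E m)=TI$. So if $n$ and $m$ are within a factor $1\pm\varepsilon/4$ of their means, \eqref{eq:binom} gives
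\begin{equation}\label{eq:typ}
\Big|\ln\tbinom{n+m}m-TI\Big|\le\varepsilon TI/2 .
\end{equation}
Call $S$ \emph{typical} for the design if \eqref{eq:typ} holds for all its partitions. By the Chernoff bound, this fails with probability at most $4\sum_i\binom Kie^{-\Omega(\varepsilon^2Ti/K)}$.

\emph{Upper bound.} Let $\cK=S$ with $\Theta(S)\le(1-\varepsilon)T$. Condition on the tests joined by the items of $S$, and suppose $S$ is typical. An error requires a set $S'\ne S$ with $P(S')\ge P(S)$ and the same outcomes. For given $S_1=S\cap S'$, at most $e^{\imath(S_2|S_1)}\le e^{(1-\varepsilon)TI}$ sets satisfy $P(S')\ge P(S)$. For the outcomes to agree, $S'\setminus S$ must miss the $n$ tests and meet the $m$ tests. By Lemma~\ref{lem:exch} and \eqref{eq:typ}, this has probability at most $e^{-(1-\varepsilon/2)TI}$. The conditional error probability is therefore at most $\sum_i\binom Kie^{-\varepsilon\alpha_0Ti/(2K)}$.

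\emph{Lower bound.} Fix the design, a deterministic decoder, and a set $S_1$ of size $K-i$. The correctly decoded sets $S\supseteq S_1$ have distinct outcomes on the $n+m$ tests that miss $S_1$. Hence at most $\binom{n+m}m$ of them have a given value of $m$, and the sum of $1/\binom{n+m}m$ over all of them is at most $T+1$. If $S$ is typical and $\imath(S_2|S_1)>(1+\varepsilon)TI$, then
\[
P(S)\le\Pr(\cK\supseteq S_1)\,e^{-\varepsilon\alpha_0Ti/(2K)}\Big/\tbinom{n+m}m .
\]
Now sum over $S_1$, using $\sum_{|S_1|=K-i}\Pr(\cK\supseteq S_1)=\binom Ki$. The typical, correctly decoded sets with $\Theta(S)>(1+\varepsilon)T$ have total probability at most $\sum_i\binom Kie^{-\varepsilon\alpha_0Ti/(4K)}$. Averaging over the design finishes the proof.
\end{proof}

\begin{remark}
Take $\sigma_v=(\ln2)/K$. Concavity and the bound $F(\nu,x)\ge e^{-\nu}x\ln(e/x)$ give
\[
I_i\triangleq F\Big(\ln2,\frac{i\ln2}K\Big)\ge\frac{i\ln2}K\max\Big\{1,\ \frac12\ln\frac{eK}i\Big\},
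\]
and $I_i>(i\ln2)/K$ for all $i<K$. Suppose that w.h.p.\ $\imath(S_2|S_1)\le H_{|S_2|}$ for all partitions of $\cK$. Then $T\ge(1+\varepsilon)\max_iH_i/I_i$ suffices, provided $T/(K\ln(2K))\to\infty$. When the $H_i$ can be taken to be the conditional entropies, up to a factor $1+o(1)$, this is \eqref{eq:psc} with smaller coefficients and with $K$ allowed to grow.
\end{remark}

\subsection{The Optimal Sufficiency Bound}

We next ask how many tests can be guaranteed from $K$ and the prior uncertainty alone, when the design may depend on the prior. Let
\[
\chi_K=\max_{0\le p\le1}(1-p)^{K-1}h(p).
\]
A sequence of priors has \emph{uncertainty at most} $\bH=\bH(N)$ if $P(\cK)\ge e^{-\bH}$ w.h.p. For a uniform prior on a family $E$, one can take $\bH=\ln|E|$. If $-\ln P(\cK)$ concentrates around its mean, one can take $\bH\sim H(\cK)$.

\begin{theorem}\label{thm:minimax}
There is $K_0$ such that the following hold for every fixed $K\ge K_0$ and $\varepsilon>0$.
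\begin{enumerate}
\item[(a)] For all priors with uncertainty at most $\bH\to\infty$, some weighted Bernoulli design with $\lceil(1+\varepsilon)\bH/(2\chi_K)\rceil$ tests has $P_e\to0$ under MAP decoding.
\item[(b)] For some priors with uncertainty at most $\bH\to\infty$, every non-adaptive design with at most $(1-\varepsilon)\bH/(2\chi_K)$ tests has $\liminf P_e>0$.
\end{enumerate}
Moreover, $1/(2\chi_K)\sim eK/(2\ln K)$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Put $K'=K-1$ and $\tilde h(\sigma)=h(e^{-\sigma})$. Let $\sigma_*$ maximize $e^{-K'\sigma}\tilde h(\sigma)$, so that the maximum is $\chi_K$ and $\tilde h'(\sigma_*)=K'\tilde h(\sigma_*)$. We have $\tilde h'(\sigma)=-e^{-\sigma}\ln(e^\sigma-1)$. As $\sigma\to0$,
\[
\tilde h(\sigma)\sim\sigma\ln(1/\sigma),\qquad \tilde h'(\sigma)\sim\ln(1/\sigma),\qquad \tilde h''(\sigma)\sim-1/\sigma .
\]
As $K\to\infty$, the stationarity equation forces $\sigma_*\to0$ and then $K'\sigma_*\to1$. Thus $\chi_K\sim\ln K/(eK)$.

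(a) We test unlikely items more often. Put
\[
\pi_v=\Pr(v\in\cK),\qquad x_v=\min\{1,\ \ln(1/\pi_v)/\bH\},\qquad \sigma_v=\sigma_*+(x_v-\tfrac12)/K' .
\]
For large $K$, we have $1/4\le K\sigma_v\le2$. Given a partition of $S$, let $y=\max_{v\in S_1}x_v$, with $y=0$ if $S_1$ is empty. Let $z=\min\{1-y,\sum_{v\in S_2}x_v\}$.

If $P(S)\ge e^{-\bH}$, then $\pi_v=e^{-x_v\bH}$ for $v\in S$, and so $\imath(S_2|S_1)\le(1-y)\bH$. The sets $S$ with $P(S)<e^{-\sqrt{\bH}}\Pr(\cK\supseteq S_1)\prod_{v\in S_2}\pi_v$ for some partition have total probability at most
\[
e^{-\sqrt{\bH}}\sum_{S_1}\Pr(\cK\supseteq S_1)\prod_v(1+\pi_v)\le e^{-\sqrt{\bH}}(2e)^K\to0 .
\]
So w.h.p.\ every partition of $\cK$ satisfies $\imath(S_2|S_1)\le z\bH+\sqrt{\bH}$. It remains to prove
\begin{equation}\label{eq:Iz}
I(S_2|S_1)\ge2z\chi_K .
\end{equation}
Indeed, \eqref{eq:Iz} gives $\Theta(\cK)\le\bH/(2\chi_K)+K\sqrt{\bH}/\alpha_0$ w.h.p., and Theorem~\ref{thm:map} applies.

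Let $d=z-\frac12\in[-\frac12,\frac12]$. Since $|S_1|\le K'$, we have $\sigma(S_1)\le K'\sigma_*+y-\frac12\le K'\sigma_*-d$. Therefore
\[
I(S_2|S_1)\ge\chi_K\,e^d\,\tilde h(\sigma(S_2))/\tilde h(\sigma_*).
\]

Suppose $|S_2|=1$. Then the last ratio is at least $\phi(d)=\tilde h(\sigma_*+d/K')/\tilde h(\sigma_*)$. Here $\phi(0)=\phi'(0)=1$, and $|\phi''|=O(1/\ln K)$ on $[-\frac12,\frac12]$. The function $(1+2d)e^{-d}$ has the same value and slope at $0$. Its second derivative $(2d-3)e^{-d}$ is below $-1$ on this interval. So $e^d\phi(d)\ge1+2d=2z$ for large $K$.

Suppose $|S_2|\ge2$. Then $(1+z-o(1))/K'\le\sigma(S_2)\le2$, where $o(1)$ refers to $K\to\infty$. Since $\tilde h$ is unimodal, the ratio is at least $1+z-o(1)$, uniformly in $z$. Finally, $e^d(1+z)\ge(z+\frac12)(1+z)\ge2z+\frac7{16}$. This proves \eqref{eq:Iz} for large $K$.

(b) Draw $M=N\lceil\ln N\rceil$ independent uniform $K'$-subsets $A_1,\dots,A_M$ of $[N]$. Each misses a given set $X$ with probability at most $(1-|X|/N)^{K'}$. By Hoeffding's inequality and a union bound over the $2^N$ sets $X$, we can fix the list so that every $X$ is missed by a fraction at most $(1-|X|/N)^{K'}+(\ln N)^{-1/3}$ of its members.

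Let $\cK=A_j\cup\{v\}$, where $j$ is uniform in $[M]$ and $v$ is uniform outside $A_j$. This prior has uncertainty at most $\bH=\ln(MN)\sim2\ln N$. Given $j$, a test $X_t$ is surely positive if it meets $A_j$. Otherwise it is positive with probability $|X_t|/(N-K')$. Hence $H(Y_t\mid j)\le\chi_K+o(1)$, uniformly over all pools. The pair $(j,\cK)$ determines $v$. If $P_e\to0$ along a subsequence, Fano's inequality gives $(1-o(1))\ln N\le T(\chi_K+o(1))$ along it, which proves (b).
\end{proof}

\subsection{Gilbert-Elliott calculations}\label{sec:GE}

The tail probabilities in Theorem~\ref{thm:map} cannot be replaced by entropies. Consider the Gilbert-Elliott chain conditioned on $K$ defectives, as in \cite[Section~IV-D]{psc}, with $K=2$, $q=1/N$ and $s=1/2$. Relative to the all-zero string, an adjacent pair has weight $(1+o(1))/(4N)$, and a separated pair has weight $(1+o(1))/(4N^2)$. Pairs that contain an end of $[N]$ have weights of the same respective orders and negligible total mass. So the pair is separated with probability $1/3+o(1)$.

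In bits, $H(\cK)\sim\frac43\log_2N$, and the entropy of one defective given the other is asymptotic to $\frac13\log_2N$. The maximum in \eqref{eq:psc} is thus asymptotic to $\frac43\log_2N$. This holds whether the two partitions with $i=1$ are averaged or summed.

However, $\lceil\frac32\log_2N\rceil$ tests can decode only $O(N^{3/2})$ separated pairs correctly, and each has probability $O(N^{-2})$. Every design of this size has $P_e\ge1/3-o(1)$. Thus \eqref{eq:psc} does not hold for all priors. Theorem~\ref{thm:map} and the same count give the correct threshold, $2\log_2N$.

\section{Numerical Evaluation}\label{sec:num}

Table~\ref{tab} evaluates the closed-form bounds \eqref{eq:closed} for the Gilbert-Elliott model with mean burst length $\bl=10$, for which $\theta_1\approx0.267$. At $\theta=0$, the prior saves a factor of ten. At $\theta=0.3$, it saves about $38\%$, and the optimum is more than six times the entropy. At $\theta=0.5$, it saves nothing.

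\begin{table}[h]
\centering
\caption{Number of tests in units of $R\log_2N$, for $\tau=1$ and $s=0.1$.}\label{tab}
\begin{tabular}{l|cccccc}
$\theta$ & $0$ & $0.05$ & $0.1$ & $0.2$ & $0.3$ & $0.5$\\\hline
Entropy & $1$ & $0.95$ & $0.9$ & $0.8$ & $0.7$ & $0.5$\\
Threshold $T^*$, from \eqref{eq:closed} & $1$ & $[1.01,1.54]$ & $[1.44,2.07]$ & $[2.88,3.14]$ & $4.33$ & $7.21$\\
Independent items, \eqref{eq:iid} & $10$ & $9.5$ & $9$ & $8$ & $7$ & $7.21$
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:concl}

We determined the non-adaptive threshold for trellis priors at every sparsity exponent below one. For arbitrary priors, we gave a sharp form of the MAP bound and the optimal worst-case constant for large $K$.

Several questions remain. The second stage of our decoder solves a covering problem, and we do not know whether $c^*$ is attainable in polynomial time for all $\theta$. We have no closed form for $c^*$ when $0<\theta<\theta_1$. The converses in Theorems~\ref{thm:trellis} and~\ref{thm:minimax} exclude vanishing error, but do not show that the error tends to one. The worst-case constant for $K<K_0$ is also open.

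\appendices

\section{Proof of Theorem~\ref{thm:trellis}(a)}\label{app:ach}

By Lemma~\ref{lem:slack}, we can fix a mixture of cost below $c^*+\varepsilon$ that satisfies the strengthened constraints for some $\kappa>0$. For $f:\cC\to[0,1]$, put $r(f)=\sum_Cr(C)f(C)$ and $\nu_k(f)=\sum_Cr(C)\lambda_k(C)f(C)$. Writing $f=\int_0^1\mathbf 1\{f>u\}\,du$ and applying Jensen's inequality gives
\begin{equation}\label{eq:frac}
\sum_kc_kF(\nu_k,\nu_k(f))\ge(1-\theta+\kappa)\,r(f).
\end{equation}

\subsection{Typical populations}
Let $d_0$ bound the diameters of the patterns in use. A block is \emph{infected} if it meets $\cK$. It is \emph{regular} if its defectives form one entire cluster, at distance more than $d_0$ from both ends of the block. Let $R_C$ count the regular blocks of shape $C$, and let $K_{\rm irr}$ count the defectives outside regular blocks.

The cluster shapes are i.i.d., and the waiting times between excursions are independent and geometric with parameter $q$. By the law of large numbers, w.h.p.\ there are $(\bl+o(1))R$ defectives, and $(r(C)+o(1))R$ clusters of any fixed shape $C$. The expected number of these clusters that come within $d_0$ of a block end, or share a block with another cluster, is $O(R/W+RWq)=o(R)$. So $R_C/R\to r(C)$ in probability. Since $K_{\rm irr}+\sum_C|C|R_C=|\cK|$, truncating to finitely many shapes shows that w.h.p.
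\begin{equation}\label{eq:pop}
K_{\rm irr}+\sum_C|C|\,\big|R_C-r(C)R\big|=o(R).
\end{equation}

Fix such a set $\cK$, and let $B$ be its set of infected blocks. Call a unit \emph{active} if it meets $\cK$. The active units of a regular block of shape $C$ make $c_k\lambda_k(C)\ln N+O(|C|)$ draws in class $k$. Those of any block make $O(\ln N)$ draws per defective.

For $A\subseteq B$, let $f_A(C)$ be the fraction of the regular blocks of shape $C$ that lie in $A$, or $0$ if there are none. By \eqref{eq:pop}, uniformly in $A$, we have $|A|=(r(f_A)+o(1))R$, and the active units in $A$ make $(\nu_k(f_A)+o(1))T_k$ draws in class $k$. All active units together make $(\nu_k+o(1))T_k$ such draws.

\subsection{Counting tests}
Let $n_k$ be the number of negative tests in class $k$. Let $m_k(A)$ be the number of positive tests in class $k$ whose defectives all lie in blocks of $A$. Then $n_k+m_k(A)$ counts the tests missed by the active units of $B\setminus A$.

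By McDiarmid's inequality, this count deviates from its mean by more than $T_k/L$ with probability $e^{-\Omega(R\ln N/L^2)}=o(2^{-|B|})$. Thus w.h.p., simultaneously for all $k$ and $A\subseteq B$,
\begin{equation}\label{eq:counts}
n_k=\big(e^{-\nu_k}+o(1)\big)T_k,\qquad n_k+m_k(A)=\big(e^{-\nu_k+\nu_k(f_A)}+o(1)\big)T_k .
\end{equation}
Put $\Gamma(A)=\prod_k\binom{n_k+m_k(A)}{m_k(A)}$. By \eqref{eq:binom}, \eqref{eq:frac} and \eqref{eq:counts},
\begin{equation}\label{eq:large}
\ln\Gamma(A)\ge\big((1-\theta+\kappa)|A|-o(R)\big)\ln N .
\end{equation}

\subsection{Private tests}
A test is \emph{private} for an item $x$ if it contains $x$ and no defective other than $x$. We claim that, for some constant $\delta>0$, w.h.p.\ every item of every infected block has at least $\delta\ln N$ private tests.

Fix such an item $x$, and condition on the draws of all active units other than the unit $\{x\}$. Suppose they leave at least $(e^{-\nu_k}-o(1))T_k$ tests of each class unselected, as they do whenever \eqref{eq:counts} holds. Expose the draws of $\{x\}$ one at a time, and call a draw \emph{fresh} if it selects a test that is still unselected. Fresh draws give distinct private tests. There are only $O(\ln N)=o(T_k)$ draws, so each draw in class $k$ is fresh with conditional probability at least $e^{-\nu_k}-o(1)$.

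For small $z>0$, the exponential Markov inequality bounds the probability of fewer than $\delta\ln N$ fresh draws by
\[
z^{-\delta\ln N}\prod_k\big(1-e^{-\nu_k}+z+o(1)\big)^{c_kb_k\ln N}.
\]
Recall that $\sum_kc_kb_k\psi(\nu_k)\ge\theta+\kappa$. Choosing first $z$ and then $\delta$ small makes the bound at most $N^{-\theta-\kappa/2}$. A union bound over at most $W|B|=N^{\theta+o(1)}$ items proves the claim.

The claim has two consequences. First, the surviving items of an infected block are exactly its defectives. Second, $\sum_km_k(A)\ge\delta|A|\ln N$. For nonempty $A$, some class therefore has $m_k(A)\ge m\triangleq\lceil\delta|A|\ln N/J\rceil$, and $\Gamma(A)\ge\binom{n_k+m}m\ge(n_k/m)^m$. Since $n_k/m=\Omega(R/|A|)$, there is a constant $\varepsilon_0>0$ such that
\begin{equation}\label{eq:small}
\Gamma(A)\ge N^{4|A|}\qquad\text{whenever }|A|\le\varepsilon_0R .
\end{equation}

\subsection{Competing families of blocks}
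Condition on all draws made in infected blocks, and assume \eqref{eq:counts} and the claim. The surviving items of $B$ meet all positive tests, and the decoder is correct if it selects $B$.

Suppose it selects $B'\ne B$. Then $|B'|\le|B|$, so $A=B\setminus B'$ has some size $j\ge1$. Let $S'$ be the set of surviving items of $B'\setminus B$. It lies in at most $j$ uninfected blocks. In each class $k$, it misses the $n_k$ negative tests and meets the $m_k(A)$ tests counted above.

For a fixed pair $(A,S')$, Lemma~\ref{lem:exch} and independence between classes bound the probability of this event by $1/\Gamma(A)$. The number of pairs with $|A|=j$ is at most $\binom{|B|}j\binom Nj2^{Wj}$. Since $W=o(\ln N)$, this number is always at most $N^{3j}$. For $j>\varepsilon_0R$, it is at most $\exp\big(((1-\theta)j+o(R))\ln N\big)$. By \eqref{eq:small} and \eqref{eq:large}, the conditional error probability is at most
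\[
\sum_{j\ge1}N^{-j}+|B|\,e^{-(\kappa\varepsilon_0-o(1))R\ln N}\to0 .
\]
This proves part (a). \qed

\section{Proof of Theorem~\ref{thm:trellis}(b)}\label{app:conv}

Write $\Lambda=\ln N$. Suppose that $T\le(c^*-\varepsilon)R\Lambda$ and $P_e\to0$ along a subsequence, to which all limits below refer. By averaging, we may take the design and the decoder to be deterministic. We use $L$, $W$ and the blocks of Section~\ref{sec:alg}. We will construct a mixture of cost at most $T/(R\Lambda)$ that is feasible up to an error $o(1)$.

\subsection{Reduction to independent blocks}
Call a block \emph{ordinary} if it has length $W$, its last $\tau$ items and the $\tau$ items before it are non-defective, and it contains at most one cluster. Reveal to the decoder which blocks are ordinary, and the contents of all other blocks.

This information determines the last $\tau$ states of every block. Given those states, the block contents are independent by the Markov property, and the rest of the information concerns each block separately. So the ordinary blocks are conditionally i.i.d. Each is empty or holds one \emph{admissible} cluster, that is, a translate of a shape lying in its first $W-\tau$ positions. Before normalization, the empty block has weight $(1-q)^W$, and an admissible translate of $C$ has weight $qr(C)(1-q)^j$ for some $0\le j\le W$. Hence that translate has conditional probability
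\begin{equation}\label{eq:block}
(1+O(Wq))\,q\,r(C).
\end{equation}
In particular, an ordinary block is infected with probability $p_0\le2Wq$.

A block that is not ordinary is infected, follows an infected block, or is the last block. The expected number of such blocks is $O(R)=o(N/W)$. By Markov's inequality, we can fix the revealed information so that there are $o(N/W)$ of them and the conditional error probability is $o(1)$. Delete their items from all tests. The original outcomes can be computed from the new ones.

\subsection{Pruning the design}
An item is \emph{inner} if it is at distance at least $2L$ from both ends of its block. Delete all other items from the tests, and give their states $V$ to the decoder as side information. We do not condition on $V$. By \eqref{eq:block}, each item is defective with probability $O(q)$, so
\[
H(V)\le\frac{4LN}W\,h(O(q))=o(R\Lambda).
\]

To \emph{remove} a block means to fix its content at a value that does not increase the error probability, and to delete its items from all tests. This leaves the law of the other blocks unchanged. Let $X_t$ always denote the current content of test $t$, and perform three operations in order.
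\begin{enumerate}
\item Discard the tests with $q|X_t|>\Lambda^2$. Counting only clusters of one item shows that each is negative with probability $e^{-\Omega(\Lambda^2)}$. So the error probability grows by $o(1)$.
\item Remove the blocks that meet more than $\Lambda^5$ tests. There are at most $T\Lambda^2/(q\Lambda^5)=O(N/\Lambda^2)$ of them.
\item While some test has $q|X_t|<\Lambda^{-3}$, remove the blocks it meets and discard it. This removes at most $T\Lambda^{-3}/q=O(N/\Lambda^2)$ blocks.
\end{enumerate}
We are left with $(1-o(1))N/W$ independent blocks, each meeting at most $\Lambda^5$ tests. Every remaining test satisfies $\Lambda^{-3}\le q|X_t|\le\Lambda^2$. From now on, $\mathbf U$, $Y$ and $V$ refer to the remaining blocks and tests. Some deterministic decoder recovers $\mathbf U$ from $(Y,V)$ with error probability $o(1)$.

\subsection{The type of a test}
Cut $X_t$ into pieces between successive elements that are more than $L$ apart. Put $a_t=0$, and let $w_t(Q)$ be $q$ times the number of pieces that are translates of $Q$. This is a pool type, with $q|X_t|\le\lambda_t(C)\le|C|\,q|X_t|$. Thus $\Lambda^{-3}\le\nu_t\le\bl\Lambda^2$.

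If $C$ has diameter at most $L$, a translate of $C$ that meets $X_t$ is admissible and meets exactly one piece. So exactly $\lambda_t(C)/q$ admissible translates meet $X_t$. For any other shape, both this count and $\lambda_t(C)/q$ are at most $|C||X_t|$.

Let $\xi=e^{-\gamma L}$, for a small enough constant $\gamma>0$. By \eqref{eq:block} and the exponential tail of $r$, the expected number of clusters that have shape in $\cA$ and meet $X_t$ is $\nu_t(\cA)+O(\xi)$. Each block contributes at most $p_0$ to this expectation. By independence, uniformly in $t$ and $\cA$,
\begin{equation}\label{eq:void}
\Pr(\text{no cluster with shape in $\cA$ meets }X_t)=e^{-\nu_t(\cA)+O(\xi)} .
\end{equation}

\subsection{Locating the clusters}
Fix $\cA\subseteq\cC$. Let $G$ list the clusters whose shapes are outside $\cA$, with their positions. Given $G$, the blocks are still independent, and each admissible cluster with shape in $\cA$ has probability at most $2q$. The expected number of such clusters is $(r(\cA)-o(1))R$. Hence, uniformly in $\cA$,
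\[
H(\mathbf U\mid G)\ge(r(\cA)-o(1))R\ln\frac1{2q}=\big((1-\theta)r(\cA)-o(1)\big)R\Lambda .
\]

On the other hand,
\[
H(\mathbf U\mid G)\le H(\mathbf U\mid Y,V)+H(V)+\sum_tH(Y_t\mid G).
\]
If $Z$ blocks are infected, a prefix code describes $\mathbf U$ in $O((1+Z)\Lambda)$ bits, and $\E Z^2=O(R^2)$. Given $(Y,V)$, this description is needed only when the decoder errs. By the Cauchy--Schwarz inequality, $H(\mathbf U\mid Y,V)\le\ln2+O(\sqrt{P_e}\,R\Lambda)=o(R\Lambda)$.

Let $Y_t'$ indicate that a cluster listed in $G$ meets $X_t$. Put $u=\Pr(Y_t'=0)$ and $v=\Pr(Y_t=0)$. Then $H(Y_t\mid G)\le H(Y_t\mid Y_t')=u\,h(v/u)$. This function is uniformly continuous on $0\le v\le u\le1$. By \eqref{eq:void}, its value is $F(\nu_t,\nu_t(\cA))+o(1)$. Since $T=O(R\Lambda)$, we obtain, uniformly in $\cA$,
\begin{equation}\label{eq:convG}
\frac1{R\Lambda}\sum_tF\big(\nu_t,\nu_t(\cA)\big)\ge(1-\theta)r(\cA)-o(1).
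\end{equation}

\subsection{Resolving the clusters}
For an inner item $x$, let $D_x=\{x-L,\dots,x+L\}$ if $\tau\ge2$, and $D_x=\{x,\dots,x+L\}$ if $\tau=1$. Both $D_x$ and $D_x\setminus\{x\}$ are admissible clusters, each of probability $qe^{-O(L)}$. The products that define their values of $r$ differ in at most $\tau+1$ fixed transition probabilities. So the ratio of their probabilities is bounded above and below by positive constants.

Define
\[
\cT_x=\{t:X_t\cap D_x=\{x\}\},\qquad b_t'=q\,|\{x:t\in\cT_x\}| .
\]
If $\tau\ge2$, the items counted by $b_t'$ are the pieces of size one, so $b_t'=w_t(\{0\})$. If $\tau=1$, they are the right ends of the pieces, so $b_t'=\sum_Qw_t(Q)$. We claim that
\begin{equation}\label{eq:convL}
\frac1{R\Lambda}\sum_tb_t'\,\psi(\nu_t)\ge\theta-o(1).
\end{equation}

Suppose instead that the left side is at most $\theta-\kappa$ along a further subsequence, for some $\kappa>0$. Call $x$ \emph{hidden} if every test in $\cT_x$ contains a defective from a block other than that of $x$. Call $x$ \emph{ambiguous} if it is hidden and its block holds $D_x$ or $D_x\setminus\{x\}$. Flipping an ambiguous item changes neither $Y$ nor $V$. Each block has at most one ambiguous item. Let $M$ be the number of ambiguous items.

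\emph{The mean of $M$.} Generate each block by drawing a candidate cluster from its law conditioned on being infected, and keeping the candidate independently with probability $p_0$. The number $Z_t$ of candidates that meet $X_t$ is a sum of independent indicators. Its mean is $(\nu_t+O(\xi))/p_0\ge N^{1-\theta-o(1)}$. Since $\xi=N^{-o(1)}$, the Chernoff bound shows that, with probability at least $1/2$, all tests satisfy $p_0(Z_t-1)\ge\nu_t-O(\xi)$.

Given such candidates, test $t$ contains a defective outside the block of $x$ with probability at least $1-e^{-\nu_t+O(\xi)}$. These events are increasing in the independent decisions to keep candidates. By Harris' inequality \cite{blm}, their intersection has probability at least the product of their probabilities. Using $\nu_t\ge\Lambda^{-3}$ and $|\cT_x|\le\Lambda^5$, we get
\[
\Pr(x\text{ is hidden})\ge\frac13\exp\Big(-\sum_{t\in\cT_x}\psi(\nu_t)\Big).
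\]

This event is independent of the content of the block of $x$. There are $N'=(1-o(1))N$ inner items, and the average of $\sum_{t\in\cT_x}\psi(\nu_t)$ over them is
\[
\frac1{qN'}\sum_tb_t'\psi(\nu_t)\le(\theta-\kappa+o(1))\Lambda .
\]
By Jensen's inequality, $\E M\ge R\,e^{-O(L)}N^{-\theta+\kappa-o(1)}\ge N^{\kappa/2}$.

\emph{The variance of $M$.} Let $M_\beta\le M$ be the value of $M$ after block $\beta$ is emptied. The blocks are independent, and $M_\beta$ does not depend on block $\beta$. So the Efron--Stein inequality \cite{blm} gives
\[
\operatorname{Var}M\le\E\sum_\beta(M-M_\beta)^2 .
\]
Emptying $\beta$ destroys an ambiguous item $x$ only if $x\in\beta$, or if $\beta$ is the only other block with a defective in some test of $\cT_x$. Therefore $\sum_\beta(M-M_\beta)\le(1+\Lambda^5)M$.

Also, $M-M_\beta$ is at most one plus the number of infected blocks that share a test with $\beta$. That number is binomial, with mean at most $p_0\Lambda^7/q\le2W\Lambda^7=o(\Lambda^8)$. So $\max_\beta(M-M_\beta)\le\Lambda^8$, except with probability $e^{-\Omega(\Lambda^8)}$. Since $M\le N$ always, it follows that $\operatorname{Var}M\le2\Lambda^{13}\E M+o(1)$. By Chebyshev's inequality, $M\ge1$ w.h.p.

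\emph{The contradiction.} In each correctly decoded configuration with $M\ge1$, flip the first ambiguous item. The new configuration has the same $(Y,V)$, so it is decoded incorrectly. Its probability is at least a constant times that of the original. The map is injective, because distinct correctly decoded configurations have distinct $(Y,V)$. The configurations in its domain have total probability $1-o(1)$, so the error probability is bounded away from zero. This contradiction proves \eqref{eq:convL}.

\subsection{Conclusion}
Give the type of each remaining test the weight $1/(R\Lambda)$. If $\tau\ge2$, then \eqref{eq:convG} and \eqref{eq:convL} say that this mixture is feasible up to an additive error $o(1)$. If $\tau=1$, the same holds after the replacement in Lemma~\ref{lem:GE}, which keeps $\nu_t$ and makes $b_t=b_t'$. In both cases the cost is at most $c^*-\varepsilon$. Lemma~\ref{lem:slack} then gives a feasible mixture of cost at most $c^*-\varepsilon/2$, contrary to the definition of $c^*$. \qed

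\end{document}
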